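# How short can the labeler's window be? A birthday threshold for Scalable Oversight in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeler with bounded attention can compare two short attempts at the same sub-goal. Such low-level feedback is known to be insufficient in general, because it does not rank different sub-goals. Sub-MDPs overlap, however, so we ask how long the labeler's window must be before local comparisons fit together into a global ranking. For a random deterministic MDP with $A$ actions, $W$ states per layer and horizon $H$, we prove a sharp threshold at $\frac12\log_A W\pm O(\log\log W)$ steps. Below it, unlimited labels cannot prevent losing a constant fraction of the return. Above it, $O(WH^3/\epsilon^2)$ low-level comparisons give an $\epsilon$-optimal policy, and an unbounded window would save at most a polylogarithmic factor in total reading. Slightly further above, systematic labeler errors build up only linearly in the horizon. In the worst case they multiply: with eight states per layer, low-level feedback can be sufficient and still require exponentially many labels.

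## 1 Introduction

When an output is too long for a person to read, oversight has to be assembled from judgments about its parts. Yan and Lipton [1] formalize this in goal-conditioned hierarchical reinforcement learning (HRL). The easiest judgment in their model is a low-level comparison: two attempts pursue the same goal from the same state, and the labeler picks the better one. They show by example that such comparisons can leave the ranking of goals undetermined. They therefore add a high-level labeler, who must either track the current sub-policies or imagine perfect ones.

Their example has a single high-level step. In a longer task, sub-MDPs overlap, and the goal of one is an intermediate state of another. A comparison in the second then says something about the choice of goal in the first. This leads to our question: *how long must the labeler's window be before low-level comparisons determine a good policy, and how much are their errors magnified on the way?*

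A comparison requires two different trajectories that end in the same state. Among $W$ states, the birthday paradox supplies such pairs after about $\frac12\log_A W$ steps. At that length a state reaches only about $\sqrt W$ goals, and one might expect the few available comparisons to form a badly conditioned system. We show that in almost every MDP this system is well conditioned almost as soon as the pairs appear.

### 1.1 Preliminaries

Let $\mathcal M$ be an MDP with layers $S_0,\dots,S_H$ of at most $W$ states each and a known deterministic transition function $f$. Episodes start at $s_0\in S_0$ and end at the single state of $S_H$. Every other state has at least one action. A pair $e=(s,a)$ with $s\in S_{t-1}$ is an *edge* of step $t$ and leads to $f(e)\in S_t$. We write $E_t$ for these edges and $E$ for all edges.

The horizon is $H=H_hH_l$, where $H_l$ is the labeler's window. The reward $r:E\to[0,1/H_l]$ is unknown. Thus a window returns at most $1$ and an episode at most $H_h$. For $u\in\mathbb R^E$, let $u(\tau)$ be the sum of $u$ along the path $\tau$. A *full path* runs from $s_0$ to $S_H$, and we identify it with the policy that follows it.

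**Accompanying Example:** Consider writing a long proof, where the state records what has been established so far. A referee can say which of two short passages gets from the same facts to the same conclusion more convincingly. The referee is never asked which conclusion is worth aiming for. We want to know when verdicts on overlapping passages determine the best proof.

#### 1.1.1 Low-level Feedback

There is a sub-MDP for each state $s$ reachable from $s_0$ and each goal $g$ reachable from $s$ in at most $H_l$ steps. Its policies are the paths from $s$ to $g$. Two paths of the same sub-MDP form a *low-level pair*. Both reach the goal, so the goal bonus of [1] cancels.

**Assumption 1 (Bradley–Terry labeler).** *Each query of a low-level pair independently returns $\tau\succ\tau'$ with probability $\sigma(r(\tau)-r(\tau'))$, where $\sigma$ is the logistic function.*

#### 1.1.2 Learning Task

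**Learning Goal:** Let $N(\epsilon)$ be the smallest budget of adaptive low-level queries with which a learner can, for every $r$, output an $\epsilon$-optimal full path with probability at least $3/4$. Low-level feedback is *sufficient* if $N(\epsilon)<\infty$ for all $\epsilon>0$.

**Definition 1 (Error amplification).** *Let $\Lambda$ be the supremum of $u(\gamma)-u(\gamma')$ over full paths $\gamma,\gamma'$ and over $u\in\mathbb R^E$ with $|u(\tau)-u(\tau')|\le1$ on every low-level pair.*

If a reward model gets every low-level difference right to within $\beta$, its optimal path loses at most $\beta\Lambda$.

#### 1.1.3 Random MDPs

**Assumption 2 (Random MDP, Section 3 only).** *Layers $S_0,\dots,S_{H-1}$ have exactly $W$ states, each with $A$ actions. The successors $f(e)$ are independent and uniform in the next layer. The number $A\ge2$ is fixed, and $\log^2W\le H\le W^{10}$.*

"With high probability" refers to the draw of $\mathcal M$ as $W\to\infty$. The reward may depend on $\mathcal M$ arbitrarily. The constants $C,c>0$ depend only on $A$ and may change between lines.

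### 1.2 Takeaways

- In typical MDPs, the high-level labeler becomes unnecessary at window $\frac12\log_AW\pm O(\log\log W)$ (Theorem 1). Above this threshold, the bound on the window costs only a polylogarithmic factor in total reading (Theorem 2). At $(\frac12+\eta)\log_AW$, even adversarial labeler errors add up linearly in $H$ (Theorem 3).

  The main insight is that two random rollouts conditioned to meet behave, in operator norm, like unconditioned rollouts. Averaging their comparisons therefore estimates an advantage function.

- In general MDPs, $\Lambda$ decides whether low-level feedback is sufficient, and gives its cost up to polynomial factors (Proposition 1). At any fixed width $W\ge8$ and window $H_l\ge3$, the largest finite $\Lambda$ is $2^{\Theta(H_h)}$ (Theorem 4).

## 2 Related Works

**HRL under ordinal rewards:** The closest work is [1]. Besides the counterexample above, it shows that low-level feedback suffices if every high-level feature difference is itself a low-level feature difference. With tabular features, this condition fails as soon as two high-level policies differ at steps $H_l$ apart. Our results cover the case in which many comparisons must be combined. Whether errors accumulate under such decompositions was raised by Leike et al. [2], and [1] proves an additive bound for cardinal feedback.

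**Reward identifiability:** Comparisons with common endpoints cannot detect potential shaping [3]. Skalse et al. [4] determine the ambiguity left by several kinds of data. Jenner, van Hoof and Gleave [5] define the curl of a reward through two-step paths with common endpoints. They show that curl-free rewards are shaping terms on graphs that they call diamond-complete. This is the closest qualitative result. It does not address noise, and two-step comparisons fall below our threshold.

**Cycle spaces of random graphs:** Baron and Kahn [6] prove that, for fixed odd $k$, the $k$-cycles of $G(n,p)$ span its cycle space over $\mathbb F_2$ as soon as they cover the edges. Our graphs have bounded out-degree, and only cycles made of two directed paths are available. More importantly, Theorem 4 shows that spanning is not enough for efficient learning, so we need a bound on the condition number. Appendix A discusses other work and the sources of our tools.

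## 3 Learning in Typical MDPs

This section works under Assumption 2. Full proofs are in Appendix B.

### 3.1 Comparison design

For $u\in\mathbb R^E$, let $V_u$ be the value function of the uniformly random policy, with $V_u=0$ on $S_H$. Its advantage function is

$$\bar u(s,a)=u(s,a)+V_u(f(s,a))-V_u(s).$$

The functions $u$ and $\bar u$ give the same differences between paths with common endpoints, so it suffices to learn $\bar r$. Advantages lie in the space

$$\mathcal U=\Big\{u:\ \sum_a u(s,a)=0\text{ for all }s\Big\},$$

and $\bar u=u$ for $u\in\mathcal U$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$.

**Rollouts that meet:** Put $\ell=\min(H_l,\lfloor0.55\log_AW\rfloor)$ and $m=\lfloor\ell/2\rfloor$. Let $\Omega$ be the set of pairs of action sequences $(w,w')\in[A]^\ell\times[A]^\ell$ that differ in each of the coordinates $1,m,\ell$. Each edge $e=(s,a)$ with $s\in S_t$ receives a distribution $\mathcal D_e$ over pairs of paths and a weight $c_e$.

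- If $t+\ell<H$, draw $(w,w')$ uniformly from $\Omega$ subject to $w_1=a$. Let $\tau,\tau'$ be the resulting paths from $s$. They *meet* if they end in the same state. Let $\mathcal D_e$ be their law conditioned on meeting, and set $c_e=\frac{A-1}{A}W\Pr(\text{meet})$.
- If $t+\ell\ge H$, run two paths from $s$ to the terminal state. All actions are uniform, except that $\tau$ begins with $a$. Let $\mathcal D_e$ be their law, and set $c_e=1$.

Define the linear operator

$$(Gu)(e)=c_e\,\mathbb E_{\mathcal D_e}[u(\tau)-u(\tau')],$$

which is read as $0$ if $c_e=0$. Clearly $Gu=G\bar u$. Also $Gu\in\mathcal U$: in the first case this follows by exchanging $w$ and $w'$, and in the second $(Gu)(e)=\bar u(e)$.

**Lemma 1 (Meeting does not bias the advantage).** *Suppose $\rho:=W/A^{2\ell}\le1$, and let $\theta=C\sqrt{\rho\log^5W}+W^{-1/25}$. With high probability, every $c_e\le1+\theta$, and*

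$$\|Gu-u\|_2\le\theta\|u\|_2\qquad\text{for all }u\in\mathcal U.$$

*The same holds after deleting the states unreachable from $s_0$.*

Near the threshold, each $\mathcal D_e$ of the first kind contains only polylogarithmically many pairs. The lemma nevertheless holds for all rewards at once.

**Algorithm 1 (Birthday Design).** Delete unreachable states and fix a sample size $n$.

1. For each edge $e$ with $c_e>0$, draw $n$ pairs from $\mathcal D_e$.
2. For each pair, query until $\tau$ first wins, and let $X$ count its losses. Then query afresh until $\tau$ first loses, and let $X'$ count its wins. Record $h(X')-h(X)$, where $h(k)=\sum_{i=1}^k1/i$.
3. Let $\hat y(e)$ be $c_e$ times the average record for $e$, or $0$ if $c_e=0$.
4. Solve $G\hat r=\Pi\hat y$ for $\hat r\in\mathcal U$, and return a full path maximizing $\hat r$.

Since $|\Omega|\le W^{1.1}$, the algorithm runs in polynomial time.

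### 3.2 Analysis of the Birthday Design

**Theorem 1 (Sharp threshold for the window).** *With high probability:*

*(a) If $A^{2H_l}\le W/\log^2W$, then $N(H_h/5)=\infty$.*

*(b) If $A^{2H_l}\ge CW\log^5W$, then Algorithm 1 achieves $N(\epsilon)\le CWH^3/\epsilon^2$ for every $\epsilon\le H$.*

*Proof Sketch.* Below the threshold, most edges affect no comparison, and reward can be hidden on them.

Above the threshold, we follow one position of the two rollouts at a time. A meeting pair is a cycle of length $2\ell$. We cut this cycle at a step far from both the first edge and the chosen position. The remaining arcs are shorter than $\log_AW$, so their endpoints determine them up to $O(1)$ choices. Each transition at the cut thus contributes a matrix of small norm, and matrix Bernstein lets us replace the transition by a uniform jump. After that replacement, early positions behave like unconditioned rollouts and late positions forget the first action. This proves Lemma 1. Hence $\|G^{-1}\|\le2$ on $\mathcal U$, and a union bound over full paths finishes the proof. ∎

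**Comparison with an unbounded labeler:** Suppose the labeler could compare *any* two paths, of any lengths and with any endpoints, under the same Bradley–Terry rule. We measure its effort by the total number of edges shown.

**Theorem 2 (A longer window saves little reading).** *With high probability, for every $\epsilon\le cH_h/\log W$, a learner that meets the Learning Goal with an unbounded labeler needs a budget of at least $cWH^3/(\epsilon^2\log^3W)$ edges shown.*

Algorithm 1 shows $O(\log W)$ edges per label, so it is within a factor $O(\log^4W)$ of this bound.

**Systematic errors:** Repetition removes noise, but it does not remove a labeler's consistent mistakes. A slightly longer window controls these too.

**Theorem 3 (Errors add up).** *Fix $\eta\in(0,1/25]$ and suppose $H_l\ge(\frac12+\eta)\log_AW$. With high probability,*

$$\Lambda\le H(\log W)^{C/\eta}.$$

*Moreover, suppose the log-odds of each pair are shifted by an arbitrary fixed amount of size at most $\beta\le1$. With the budget of Theorem 1(b), Algorithm 1 loses at most $\epsilon+\beta H(\log W)^{C/\eta}$ with probability at least $3/4$.*

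Linear growth is unavoidable. Taking $u=1/H_l$ on one full path and $0$ elsewhere, and comparing with an edge-disjoint full path, gives $\Lambda\ge H_h$.

## 4 Learning in Worst-case MDPs

We now drop Assumption 2 and delete unreachable states. Proofs are in Appendix C.

### 4.1 Error amplification and label complexity

Standard arguments reduce the statistical question to the size of $\Lambda$.

**Proposition 1.** *Low-level feedback is sufficient if and only if $\Lambda<\infty$. In that case, for all small enough $\epsilon$ and an absolute constant $C$,*

$$\frac{\Lambda^2}{9\epsilon^2}\le N(\epsilon)\le C|E|^3\log(2|E|)\,\frac{\Lambda^2}{\epsilon^2}.$$

### 4.2 Sufficient feedback can be exponentially expensive

**Theorem 4 (Errors can multiply).**

*(a) In every MDP with $\Lambda<\infty$, we have $\Lambda\le2^{O(W^2H_h)}$, regardless of $H_l$ and the number of actions.*

*(b) For every $H_l\ge3$ and odd $H_h\ge3$, there is an MDP with $W\le8$ and at most four actions per state such that $2^{(H_h-3)/2}\le\Lambda<\infty$, and*

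$$N(\epsilon)\ge\frac{2^{H_h-3}}{9\epsilon^2}\qquad\text{for all }\epsilon\le\frac1{6H_l}.$$

In this MDP, the value of the last decision cannot be observed directly. It can be deduced from a chain of overlapping comparisons running back to the first step, and every two high-level steps of the chain double the error.

## 5 Discussion

Whether a high-level labeler is needed depends on how trajectories reconverge. In a typical MDP, once short trajectories meet often enough to be compared, their comparisons are nearly as useful as those of an unbounded labeler. Theorem 4 shows that this is a property of the transition graph, which identifiability alone does not guarantee.

**Limitations & Future Work:** We assume tabular rewards, known deterministic transitions, and the ability to start a sub-MDP at any reachable state. Our labeler sees only goal-reaching attempts, whereas the labeler of [1] may also see failed ones. The upper bounds survive that extra feedback, but Theorems 1(a) and 4(b) rely on its absence. Our constants are large, and the $\log\log W$ term in the threshold is not determined. It also remains open whether the exponent $W^2$ in Theorem 4(a) is attained, and where structured tasks such as code generation fall between our two regimes.

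## A More Related Works

**Segment feedback:** Learning from comparisons of short clips was popularized by [7]. Du et al. [8] study regret when each segment receives its own binary or numerical score. Assmus et al. [9] study the choice of segment length when the labeler also estimates the value of the final state-action pair. These labelers can rank segments that end in different states, which ours cannot.

**Sources of our tools:** The quantity $\Lambda$ is the dual form of an $\ell_1$ filling norm, as studied for groups by Gersten [10]. The doubling in Theorem 4(b) is a directed version of the mapping telescope behind the exponential Dehn function of Baumslag–Solitar groups. Proving that real homology vanishes through a spectral estimate is in the spirit of Garland's method; see [11]. Lemma 2 adapts the path-counting arguments of [12, 6] to logarithmic lengths. The estimator in Algorithm 1 is inverse binomial sampling [13], and Proposition 1 uses barycentric spanners [14].

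## B Proofs for Section 3

| Notation | Meaning |
|---|---|
| $P_{t,t+k}$ | transition matrix of the uniform policy from $S_t$ to $S_{t+k}$ |
| $R$ | constant bound on the number of short walks (Lemma 2) |
| $K$ | the bound $C\log W$ on column sums (Lemma 3) |
| $u_t$ | restriction of $u$ to $E_t$ |

Unsubscripted norms are Euclidean or spectral. We repeatedly use the Schur test: a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$. In B.1 and B.2 we keep the unreachable states and assume $\rho\le1$, so that $\frac12\log_AW\le\ell\le0.55\log_AW$.

### B.1 Requisite Lemmas

A *walk* may traverse edges in either direction, but never uses the same edge twice in a row. Its *profile* is its sequence of layers. A *turn* is a change of direction.

**Lemma 2 (Few short walks).** *There is a constant $R$ such that, with high probability, the following holds. For every profile within layers $0,\dots,H-1$ that has at most two turns and length at most $n_0=0.97\log_AW$, any two states are joined by at most $R$ walks with that profile.*

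*Proof.* Fix the profile and endpoints $x,y$. Start with the graph $\Gamma$ having vertices $x,y$ and no edges. Suppose some such walk from $x$ to $y$ uses an edge outside $\Gamma$. Follow it from its first such edge until it first reaches a vertex that is in $\Gamma$ or was visited earlier in this stretch. Add this stretch, which we call an *ear*, to $\Gamma$, and repeat. Since walks do not backtrack, an ear of length $j$ adds exactly $j$ edges and $j-1$ vertices.

We bound the probability of obtaining $J=500$ ears. The profile visits each layer at most three times, so these ears and $x,y$ occupy at most $3J+2$ vertices per layer. An ear is specified by:

- its interval in the profile, in at most $n_0^2$ ways;
- its two ends, in at most $(3J+2)^2$ ways;
- its new vertices and its actions, in at most $W^{j-1}A^j$ ways.

Its $j$ new edges have the specified successors with probability $W^{-j}$, independently of the other ears. As $A^j\le W^{0.97}$, the probability of $J$ ears is at most

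$$\big(n_0^2(3J+2)^2W^{-0.03}\big)^J=W^{-15+o(1)}.$$

There are at most $W^{12+o(1)}$ choices of profile and endpoints. So with high probability the process always stops with fewer than $J$ ears, and then $\Gamma$ contains all the walks.

The cycle space of $\Gamma$ over $\mathbb F_2$ has dimension at most $J$. Directed paths with given endpoints are determined by their edge sets, which lie in one coset of this space. There are therefore at most $2^J$ of them. A walk is determined by at most two turning vertices and three directed paths, so $R=(3J+2)^28^J$ works. ∎

In particular, every entry of $P_{t,t+k}$ is at most $RA^{-k}$ when $k\le\ell$ and $t+k<H$.

**Lemma 3 (No heavy states).** *With high probability, all column sums of all $P_{t,t+k}$ with $0\le k\le\ell$ and $t+k<H$ are at most $K=C\log W$.*

*Proof.* Fix $y\in S_t$ with $t<H$, and reveal the transitions backwards from $y$. Let $Z_k(x)$ count the paths from $x\in S_{t-k}$ to $y$, and let $Y_k=\sum_xZ_k(x)$. The column sum is $Y_k/A^k$, and $Y_0=1$.

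Given the revealed steps, if $\max_xZ_k(x)\le R$, then $Y_{k+1}=\sum_{e\in E_{t-k}}Z_k(f(e))$ is a sum of independent variables in $[0,R]$ with total mean $AY_k$. By Bernstein's inequality, except with probability $W^{-20}$,

$$\sqrt{Y_{k+1}}\le\sqrt{AY_k}+C\sqrt{\log W}.$$

Divide by $A^{(k+1)/2}$ and sum the geometric series. Lemma 2 and a union bound finish the proof. ∎

Thus a uniform-policy path started at a uniform state visits any given non-terminal state, at most $\ell$ steps later, with probability at most $K/W$.

**Lemma 4 (Resampling).** *For $x,y\in[W]$, let $B(x,y)$ be nonnegative matrices of a common size, at most $AW\times AW$, with row and column sums at most $b$. Suppose $\bar B=\frac1W\sum_{x,y}B(x,y)$ has row and column sums at most $v$. If the $y_x$ are independent and uniform, then except with probability $W^{-20}$,*

$$\Big\|\sum_xB(x,y_x)-\bar B\Big\|\le C\big(\sqrt{bv\log W}+b\log W\big).$$

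*Proof.* We use matrix Bernstein [15, Theorem 1.6]. Let $Z_x$ be independent mean-zero $d_1\times d_2$ matrices with $\|Z_x\|\le L$, and let $V$ bound the norms of $\sum_x\mathbb EZ_xZ_x^\top$ and $\sum_x\mathbb EZ_x^\top Z_x$. Then

$$\Pr\Big(\Big\|\sum_xZ_x\Big\|\ge z\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2/2}{V+Lz/3}\Big).$$

Take $Z_x=B(x,y_x)-\mathbb EB(x,y_x)$, so that $L=2b$ works. We have

$$\sum_x\mathbb EZ_xZ_x^\top\preceq\frac1W\sum_{x,y}B(x,y)B(x,y)^\top.$$

The right side is symmetric and nonnegative, with row sums at most $bv$. The same holds for the transposes, so $V=bv$ works. ∎

We apply Lemma 4 to the successors of one action at one step, conditionally on all other transitions. The matrices will depend only on those other transitions. Hence the event that the hypotheses hold and the conclusion fails has probability at most $W^{-20}$. There are $O(H\log W)$ applications in total.

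**Lemma 5 (Mixing).** *Let $k=m-2$. With high probability, for every $t$ with $t+k<H$ there is a vector $\nu$ such that $\|P_{t,t+k}-\mathbf1\nu^\top\|\le W^{-1/20}$.*

*Proof.* Single out a middle step, and let $P'$ and $P''$ be the transition matrices before and after it. Each covers at least $k/2-1$ steps. Let $B(x,y)$ be the outer product of column $x$ of $P'$ and row $y$ of $P''$. Then

$$P_{t,t+k}=\frac1A\sum_a\sum_xB(x,f(x,a)),\qquad\bar B=\mathbf1\nu^\top,\qquad\nu^\top=\frac1W\mathbf1^\top P''.$$

Lemmas 2 and 3 allow $v=K$ and $b=KRA^{1-k/2}\le CKW^{-1/8}$. Apply Lemma 4 for each action. The resulting error is $W^{-1/16+o(1)}$. ∎

### B.2 Proof of Lemma 1

Fix $t$ with $t+\ell<H$, and temporarily renumber layer $t$ as layer $0$. A *position* is $q=(j,+)$ or $q=(j,-)$, with $1\le j\le\ell$. Let $e_q$ be the $j$th edge of $\tau$ or of $\tau'$, respectively. Write $\Pr_e$ for the experiment of Section 3.1 before conditioning on meeting. For $e\in E_1$ and $e'\in E_j$, define

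$$M_q(e,e')=W\Pr\nolimits_e(\text{meet},\ e_q=e').$$

Then

$$(Gu)_1=\frac{A-1}A\sum_{j=1}^\ell\big(M_{(j,+)}-M_{(j,-)}\big)u_j.\tag{1}$$

Call $q$ *early* if $j\le3\ell/4$ and *late* otherwise. Set $k=\ell$ for early positions and $k=m$ for late ones. In the *cut experiment*, $\tau$ lands after step $k$ at an independent uniform state of $S_k$, and continues from there with its remaining actions. Define $\bar M_q$ like $M_q$, but in the cut experiment.

**Lemma 6 (Cutting the cycle).** *With high probability, for all such $t$ and all $q$:*

*(i) If $q$ is early, then $\bar M_q(e,e')=\Pr_e(e_q=e')$.*

*(ii) If $q$ is late, then $\|\Pi\bar M_q\|\le CK^2W^{-1/20}$.*

*(iii) $\|M_q-\bar M_q\|\le C\sqrt{\rho\log^3W}$.*

*Proof.* (i) The final state of $\tau$ is uniform, so meeting has probability $1/W$ given all the actions. By Lemma 3, the row and column sums of $\bar M_q$ are at most $K$.

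(ii) Let $x'$ be the state of $\tau'$ in layer $m-1$. The event $\{\text{meet},\ e_q=e'\}$ depends only on $x'$, the jump, and the actions from step $m$ onwards. The last two are independent of the earlier actions. Therefore

$$\bar M_q=T\,P_{1,m-1}\,D,$$

where $T(e,\cdot)$ is the law of the state of $\tau'$ in layer $1$, and $D(x',e')=W\Pr(\text{meet},\ e_q=e'\mid x')$. The matrix $T$ has row sums $1$. Its column sums are in-degrees, so they are at most $AK$.

Since $|\Omega|\ge A^{2\ell}/8$, upper bounds may treat all actions as independent and uniform, at the cost of a factor $8$. The part of $\tau$ after the jump is then a uniform-policy path from a uniform state, independent of $\tau'$. It ends at any given state with probability at most $K/W$. So the row sums of $D$, and hence of $\bar M_q$, are at most $8K$.

To bound column sums, start $\tau'$ at a uniform state as well, in layer $m-1$ for $D$ and in layer $0$ for $\bar M_q$. The path containing $q$ uses $e'$ with probability at most $K/W$. Given that path, the other ends at the same state with probability at most $K/W$. So the column sums of $D$ are at most $8K^2$, and those of $\bar M_q$ are at most $8AK^2$.

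Finally, $\Pi T\mathbf1=\Pi\mathbf1=0$. Lemma 5 gives

$$\|\Pi\bar M_q\|\le\|T\|\,\|P_{1,m-1}-\mathbf1\nu^\top\|\,\|D\|\le CK^2W^{-1/20}.$$

(iii) Fix an action $\alpha$ and states $x\in S_{k-1}$, $y\in S_k$. For $e=(s,a)$, let $B_\alpha(x,y)(e,e')$ be $AW/|\Omega|$ times the number of $(w,w')\in\Omega$ such that:

- $w_1=a$ and $w_k=\alpha$;
- $\tau$ is at $x$ after $k-1$ steps;
- when $\tau$ continues from $y$ after step $k$, the paths meet and $e_q=e'$.

Because $w'_k\ne\alpha$, these matrices do not depend on the successors of action $\alpha$ at step $k$. By construction,

$$M_q=\sum_\alpha\sum_xB_\alpha(x,f(x,\alpha)),\qquad\bar M_q=\sum_\alpha\frac1W\sum_{x,y}B_\alpha(x,y).$$

Each counted triple $(s,w,w')$ gives a walk of length $2\ell-1$. It runs from $x$ back along $\tau$ to $s$, forward along $\tau'$, and back along the rest of $\tau$ to $y$. It does not backtrack, since $w_1\ne w_1'$ and $w_\ell\ne w'_\ell$. Together with $\alpha$, it determines the triple.

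Now fix either $e$ or $e'$. Removing that edge splits the walk into two walks with known endpoints and profiles. The step of the removed edge is at least $\ell/4$ away from $k$, so each piece has at least $\ell/4-1$ edges. Each therefore has at most $7\ell/4\le0.97\log_AW$ edges. By Lemma 2, there are at most $R^2$ triples.

The row and column sums of $B_\alpha(x,y)$ are thus at most $R^2AW/|\Omega|\le C\rho$. Apply Lemma 4 for each $\alpha$, with $b=C\rho$ and with $v=8AK^2$ from the first two parts. ∎

*Proof of Lemma 1.* Let $u\in\mathcal U$. At a position with $j\ge2$, the action is uniform and independent of the state. So Lemma 6(i) gives $\bar M_qu_j=0$ for every early position with $j\ge2$. At the first step,

$$\bar M_{(1,+)}u_1=u_1,\qquad\bar M_{(1,-)}u_1=-\frac{u_1}{A-1}.$$

With $\bar M_q$ in place of $M_q$, the early positions therefore contribute exactly $u_1$ to (1). Apply $\Pi$, which fixes both $Gu$ and $u$, and use parts (ii) and (iii). In the original numbering,

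$$\|(Gu-u)_{t+1}\|\le\theta_0\sum_{j=1}^\ell\|u_{t+j}\|,\qquad\theta_0=C\Big(\sqrt{\rho\log^3W}+K^2W^{-1/20}\Big).$$

If $t+\ell\ge H$, the left side is zero. Squaring and summing over $t$ gives $\|Gu-u\|\le\ell\theta_0\|u\|\le\theta\|u\|$.

The matrix $M_{(1,+)}$ is diagonal with entries $W\Pr_e(\text{meet})$, and $\bar M_{(1,+)}=I$. So (iii) gives $c_e\le1+\theta$.

For a reachable edge $e$, the value $(Gu)(e)$ involves only reachable edges. Extending $u$ by zero proves the last claim. ∎

### B.3 Proofs of Theorem 1(b) and Theorem 3

Delete unreachable states. Choose the constant in Theorem 1(b) so that $\theta\le1/2$. Then every $c_e\le2$, and $G$ is invertible on $\mathcal U$ with $\|G^{-1}\|\le2$.

**The estimator.** Let $p$ be the probability that $\tau$ wins. Even with the bias of Theorem 3, the log-odds lie in $[-2,2]$, so $p\in[1/9,8/9]$. We have

$$\mathbb Eh(X)=\sum_{i\ge1}\frac{\Pr(X\ge i)}i=\sum_{i\ge1}\frac{(1-p)^i}i=-\log p,$$

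and likewise $\mathbb Eh(X')=-\log(1-p)$. Each record is therefore unbiased for the log-odds. It is sub-Gaussian with an absolute constant, because $h(k)\le2\sqrt k$ and $X,X'$ have geometric tails.

A record uses at most $11$ labels in expectation. We abort if $110\,nAWH$ labels do not suffice, which has probability at most $1/10$.

*Proof of Theorem 1(b).* We have $\hat y=G\bar r+\xi$, where the coordinates of $\xi$ are independent, centered and sub-Gaussian with variance proxy $C/n$. Hence $\hat r-\bar r=G^{-1}\Pi\xi$.

The indicator of a full path $\gamma$ has norm $\sqrt H$. So $(\hat r-\bar r)(\gamma)=\langle v,\xi\rangle$ for a fixed vector $v$ with $\|v\|\le2\sqrt H$. There are $A^H$ full paths. With probability at least $1-e^{-H}$, all of them satisfy

$$|(\hat r-\bar r)(\gamma)|\le CH/\sqrt n.$$

Take $n=\lceil CH^2/\epsilon^2\rceil$ with a constant that makes this at most $\epsilon/2$. Since $\bar r(\gamma)=r(\gamma)-V_r(s_0)$, the output is $\epsilon$-optimal. ∎

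*Proof of Theorem 3.* Now $\rho\le W^{-2\eta}$, so $\theta\le W^{-\eta/2}$ for large $W$. Let $F=I-G$ on $\mathcal U$. Then $\|F\|\le\theta$, and $\|Fu\|_\infty\le(1+4\ell)\|u\|_\infty$ by the definition of $G$. For $k=\lceil12/\eta\rceil$ and $u\in\mathcal U$,

$$u=\sum_{i<k}F^iGu+F^ku,\qquad\|F^ku\|_\infty\le\theta^k\sqrt{AWH}\,\|u\|_\infty\le\tfrac12\|u\|_\infty.$$

It follows that

$$\|u\|_\infty\le2k(1+4\ell)^k\|Gu\|_\infty\le(\log W)^{C/\eta}\|Gu\|_\infty.\tag{2}$$

If $u$ is feasible in Definition 1, then $\|G\bar u\|_\infty=\|Gu\|_\infty\le2$. Also $u(\gamma)-u(\gamma')\le2H\|\bar u\|_\infty$. So (2) bounds $\Lambda$.

With a biased labeler, $\hat y=G\bar r+\xi+b$, where $\xi$ is as before and $\|b\|_\infty\le2\beta$. Then $\|\Pi b\|_\infty\le4\beta$. By (2), the extra term $G^{-1}\Pi b$ changes the estimate of any full path by at most $4\beta H(\log W)^{C/\eta}$. ∎

### B.4 Proofs of Theorem 1(a) and Theorem 2

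We again keep unreachable states. We use the standard bound

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(x))\,\|\,\mathrm{Ber}(\sigma(y))\big)\le(x-y)^2/8,\tag{3}$$

which follows from $\sigma'\le1/4$.

Consider two independent uniform-policy paths. Let $p_k$ be the probability, averaged over $\mathcal M$, that they occupy the same state after $k$ steps. Before the terminal layer, $p_{k+1}\le p_k/A+1/W$. Thus

$$p_k\le A^{-k}p_0+2/W.\tag{4}$$

*Proof of Theorem 1(a).* Call an edge *visible* if it lies on exactly one member of some low-level pair. Here we also allow pairs that start at unreachable states.

Cut such a pair at the nearest common states before and after the edge. This leaves two edge-disjoint paths with common endpoints, of some length $j\le H_l$. If the edge has step $t\le H-H_l$, these paths end before the terminal layer. There are at most $jWA^{2j}$ choices of starting layer, starting state and actions. Two distinct last edges have the same successor with probability $1/W$. So the expected number of visible edges in $E_t$ is at most

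$$2\sum_{j\le H_l}jA^{2j}\le4H_lA^{2H_l}.$$

Let $d_t$ be the law of the $t$th edge of a uniform-policy path started uniformly in $S_0$. By (4), $\mathbb E\sum_ed_t(e)^2\le3/W$. By Cauchy–Schwarz, this edge is visible with probability at most

$$\sqrt{12H_lA^{2H_l}/W}=o(1).$$

By symmetry among the states of $S_0$, the same holds when starting from $s_0$. As $H_l=o(H)$, such a path has $o(H)$ visible edges with probability $1-o(1)$.

Give each edge an independent fair bit. Let its reward be $1/(2H_l)$ if it is visible, and its bit divided by $H_l$ otherwise. Consider the path that always chooses uniformly among the actions with the largest bit. Given $\mathcal M$, it is distributed as a uniform-policy path. Each of its bits equals $1$ with conditional probability $1-2^{-A}\ge3/4$. So its return is at least $(3/4-o(1))H_h$ with probability $1-o(1)$. By Markov's inequality, this also holds conditionally on $\mathcal M$, for all but an $o(1)$ fraction of MDPs.

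Fix such an MDP. The bits affect no comparison, so the output of any learner is independent of them. By Hoeffding's inequality, its return is at most $(1/2+o(1))H_h$ with probability $1-o(1)$. Averaged over these rewards, the learner is $(H_h/5)$-optimal with probability $o(1)$. ∎

*Proof of Theorem 2.* Let $d=\lceil\log_AW\rceil+1$ and $n=\lfloor H/d\rfloor$, so that $n\to\infty$. For each $i\le n$, mark an independent uniform edge $e_i\in E_{id}$. Give the marked edges reward $\Delta=8\epsilon/n$ and all other edges reward $0$. The restriction on $\epsilon$ ensures $\Delta\le1/H_l$.

A distribution $\mu$ has support of size at least $1/\sum_x\mu(x)^2$. So (4) and Jensen's inequality show that a given state reaches at least $W/3$ states in $d-1$ steps, in expectation.

Build a path $d$ steps at a time, taking $e_i$ whenever it can be reached from the current state. Each stretch succeeds with conditional probability at least $1/3$. Hence, with probability $1-o(1)$, some full path contains at least $n/4$ marks. As above, fix an MDP for which this holds with probability $1-o(1)$ over the marks.

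On this event an $\epsilon$-optimal path contains at least $n/8$ marks. So the output $\hat\gamma$ of a successful learner contains at least $n/12$ marks in expectation.

Let $T$ be the learner's budget, and let $T_i$ count the edges of step $id$ that it shows. At most $n/24$ indices have $T_i>T_0:=24T/n$. Hence some $i$ satisfies

$$\Pr(e_i\in\hat\gamma,\ T_i\le T_0)\ge1/24.$$

Make the learner halt without output whenever its next query would cause $T_i>T_0$. Let $\mathbb P_e$ be the joint law of the interaction and the other marks, given $e_i=e$. Let $\mathbb P_0$ be this law with the $i$th mark removed. The log-odds of a query differ between them by at most $\Delta$, and only if the query shows $e$. By (3) and the chain rule,

$$\sum_{e\in E_{id}}\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le T_0\Delta^2/8.$$

Also $\sum_{e\in E_{id}}\mathbb P_0(e\in\hat\gamma)\le1$. Pinsker's and Jensen's inequalities give

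$$\frac1{24}\le\frac1{AW}+\sqrt{\frac{T_0\Delta^2}{16AW}}.$$

Therefore $T\ge cWn^3/\epsilon^2$, as claimed. ∎

## C Proofs for Section 4

Call $u$ *invisible* if $u(\tau)=u(\tau')$ on every low-level pair. The quantity $\Lambda$ is a maximum of finitely many linear programs. It is therefore finite exactly when every invisible $u$ is constant on full paths, and in that case it is attained.

### C.1 Proof of Proposition 1

If $\Lambda=0$, there is only one full path and nothing to prove.

**Lower bound.** Let $u$ be feasible in Definition 1, with $u(\gamma)-u(\gamma')=\lambda>0$. Put

$$r_\pm=\frac1{2H_l}\pm\delta u,\qquad\delta=\frac{3\epsilon}\lambda.$$

These are valid rewards when $\delta\|u\|_\infty\le1/(2H_l)$. The losses of any full path under $r_+$ and $r_-$ sum to at least $3\epsilon$, so no path is $\epsilon$-optimal for both.

A successful learner must therefore separate the two laws by total variation at least $1/2$. By Pinsker's inequality, this requires divergence at least $1/2$. By (3), each label contributes at most $\delta^2/2$. Hence

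$$N(\epsilon)\ge\lambda^2/(9\epsilon^2).\tag{5}$$

If $\Lambda<\infty$, take $\lambda=\Lambda$. Otherwise take $u$ invisible, in which case the two laws coincide and no budget suffices.

**Upper bound.** Consider the vectors $\mathbf1_\tau-\mathbf1_{\tau'}$ of all low-level pairs. Among them, choose a basis of their span with largest absolute determinant. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis.

Estimate the reward difference of each basis pair to within $\epsilon/(|E|\Lambda)$. The log-odds lie in $[-1,1]$, so by Hoeffding's inequality $C|E|^2\Lambda^2\log(2|E|)/\epsilon^2$ labels per pair suffice. Choose $\hat r\in\mathbb R^E$ matching these estimates exactly. All low-level differences of $r-\hat r$ are then at most $\epsilon/\Lambda$, so the best path for $\hat r$ is $\epsilon$-optimal. ∎

### C.2 Proof of Theorem 4(a)

Split the horizon into $H_h$ blocks of length $H_l$. Let $u$ be feasible in Definition 1. For states $x,y$ on the left and right boundaries of a block, with $y$ reachable from $x$, let $U(x,y)$ be the value under $u$ of one fixed path between them. Any other such path has value within $1$ of this. The vector $U$ has $n\le W^2H_h$ coordinates.

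For each state $x$ strictly inside a block, fix a path $\lambda_x$ to it from a left boundary state $x^-$, and a path from it to a right boundary state $x^+$. Put $\Phi(x)=u(\lambda_x)$. For boundary states, put $x^-=x^+=x$ and $\Phi(x)=0$.

For a nonempty path $\tau$ from $x$ to $y$ within one block, define the linear form

$$F_\tau(U)=U(x^-,y^+)-U(y^-,y^+),$$

omitting the second term if $y$ is on the boundary. Extending $\tau$ and $\lambda_y$ to the boundaries by the fixed paths shows that

$$|u(\tau)+\Phi(x)-\Phi(y)-F_\tau(U)|\le2.$$

Now collect two families of forms:

1. The forms $F_{\tau\tau'}-F_\tau-F_{\tau'}$, for concatenations within a block.
2. For each low-level pair, the signed sum of the forms of its pieces, after cutting both paths at block boundaries. There are at most four pieces.

Each form has integer coefficients with $\ell_1$ norm at most $8$. Its value at $U$ is at most $9$ in absolute value, since the potentials cancel.

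Choose a maximal independent set of these forms, and a set of coordinates on which their matrix is square and nonsingular. Let $U'$ be the vector supported on these coordinates that agrees with $U$ on the chosen forms. The determinant is a nonzero integer, and Hadamard's inequality bounds every cofactor by $8^n$. So $\|U'\|_\infty\le9n8^n$. Every form vanishes at $U^*=U-U'$.

Define $u^*(e)=F_e(U^*)$. The first family gives $u^*(\tau)=F_\tau(U^*)$ for every path within a block. The second family then shows that $u^*$ is invisible. Since $\Lambda<\infty$, it is constant on full paths.

For a full path with boundary states $x_0,\dots,x_{H_h}$, we have $u^*(\gamma)=\sum_bU^*(x_{b-1},x_b)$. Hence $|u(\gamma)-u^*(\gamma)|\le H_h(1+9n8^n)$, and so $\Lambda\le2H_h(1+9n8^n)$. ∎

### C.3 Proof of Theorem 4(b)

**Construction.** Write $H_h=2k+3$. Each block consists of one *junction* step followed by $H_l-1$ *ordinary* steps. The states after each step of a block are indexed by that block's *lanes*. In an ordinary step, one may stay in the current lane or use a listed switch.

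| Block | Lanes | Junction into the block | Switches |
|---|---|---|---|
| $1$ | $\mathbb Z_4$ | $s_0\to$ every lane | even $x\to x\pm1$ |
| $2i$, $1\le i\le k$ | $\mathbb Z_8$ | *split:* $x\to x$ and $x\to x+4$ | even $x\to x\pm1$ |
| $2i+1$, $1\le i\le k$ | $\mathbb Z_4$ | *merge:* $x\to\min(x,3)$ | even $x\to x\pm1$ |
| $2k+2$ | $\{1,2,3\}$ | $0\to1$, $0\to3$, and $x\to x$ for $x\ne0$ | $2\to1$, $2\to3$ |
| $2k+3$ | $\{*\}$ | every lane $\to*$ | none |

**Low-level feedback is sufficient.** Let $u$ be invisible. Designate one incoming edge at every state other than $s_0$:

- the stay edge, in ordinary steps;
- the unique incoming edge, at the first junction and at splits;
- the edge $x\to x$, at merges and at the junction of block $2k+2$;
- the edge $2\to*$, at the last junction.

These edges form a spanning tree. After adding a shaping term, we may assume that $u$ vanishes on them. We show that $u=0$.

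Within a block, comparing (stay, switch) with (switch, stay) shows that all copies of a switch have the same value. In block 1, comparing $s_0\to x\to y$ with $s_0\to y\to y$ shows that this value is zero. Now proceed by induction on blocks.

At a split, compare (stay, junction, switch $x\to y$) with (switch $x\bmod4\to y\bmod4$, junction, stay). This shows that each new switch vanishes.

At a merge, let $J(x)$ be the value of the junction edge leaving lane $x$. For each old switch $x\to y$, compare (switch, junction, stay) with (stay, junction, switch or stay). This gives

$$J(y)=J(x)+u\big(\min(x,3)\to\min(y,3)\big).$$

We know that $J=0$ on lanes $0,\dots,3$. The switches $4\to3$, $4\to5$, $6\to5$, $6\to7$ give $J=0$ everywhere. The other four then show that the new switches vanish.

In block $2k+2$, compare (stay, junction $0\to y$) with (switch $0\to y$, junction), for $y=1,3$. So these junction edges vanish. Moving a switch out of lane 2 across the junction shows that the two new switches vanish. Finally, comparing $2\to y\to*$ with $2\to2\to*$ handles the last junction. Thus $u=0$, and $\Lambda<\infty$.

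**A nearly invisible reward.** Let $u$ vanish except on the following edges.

- In block $2i+1$, for $0\le i\le k$, the switch $0\to3$ has value $2^i$.
- In block $2i+2$, for $0\le i<k$, the switches $0\to7$ and $4\to3$ have value $2^i$. So do the edges leaving lanes $4,\dots,7$ at the following merge.
- At the junction of block $2k+2$, the edge $0\to3$ has value $2^k$.

A path of length at most $H_l$ contains at most one junction. It also contains at most one switch, since odd lanes never lead back to even ones. If it contains no junction, its value is determined by its endpoints. Otherwise its value is given by the following table, and is zero in all cases not listed.

| Junction on the path | Value |
|---|---|
| first junction | $0$ or $1$ |
| split after block $2i+1$ | $2^i$ if it starts in lane $0$ and ends in lane $3$ or $7$ |
| merge after block $2i+2$ | $2^i$ if it starts in lanes $4,\dots,7$; $2^{i+1}$ if it starts in lane $0$ and ends in lane $3$ |
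| junction of block $2k+2$ | $2^k$ if it starts in lane $0$ and ends in lane $3$ |

So every low-level difference of $u$ is zero, except for pairs starting at $s_0$, where it is at most $1$.

Let $\gamma$ and $\gamma'$ stay in lane 0 through block $2k+1$, and then enter lanes 3 and 1, respectively. Then $u(\gamma)-u(\gamma')=2^k=\|u\|_\infty$, so $\Lambda\ge2^k$. For $\epsilon\le1/(6H_l)$, the bound (5) applies with $\lambda=2^k$ and gives

$$N(\epsilon)\ge\frac{4^k}{9\epsilon^2}=\frac{2^{H_h-3}}{9\epsilon^2}.\qquad∎$$
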